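\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Sharp conditions and exact rates for a slowly damped system with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the second order system of Csetnek and L\'aszl\'o for monotone equations, which has damping $\alpha/t^q$, a Newton-like correction with coefficient $\beta t^q$, and Tikhonov parameter $c/t^{2q+s}$. We allow any maximally monotone operator with a zero. Strong convergence to the minimal norm zero $x^*$ holds for all operators and all initial data if and only if $\alpha\beta\ge1$ and $q+s\le1$. In this whole region we find the exact worst-case decay exponents of the velocity and of the residual. The fastest rates occur on the boundary $q+s=1$, which the earlier analysis excludes. There, for $\alpha\beta>1$ and $c\ge\alpha(1+q)$, the velocity is $o(t^{-1})$ and the residual is $-ct^{-1-q}(x^*+o(1))$. The best earlier bounds were $\mathcal O(t^{-(1+2q)/3})$ and $\mathcal O(t^{-(1+5q)/3})$. The threshold $\alpha(1+q)$ is sharp. For nonsmooth convex problems with linear constraints we deduce the leading terms of the feasibility error and of the objective error.

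\section{Introduction}

Let $\Hi$ be a real Hilbert space and $A:\Hi\rightrightarrows\Hi$ a maximally monotone operator for which the inclusion
\begin{equation}\label{MI}\tag{MI}
0\in Ax
\end{equation}
is solvable. Write $x^*$ for its solution of minimal norm. For single valued and continuous $A$, Csetnek and L\'aszl\'o \cite{CL} proposed to reach $x^*$ along the trajectories of
\begin{equation}\label{DS}\tag{DS}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta t^q\frac{\mathrm d}{\mathrm dt}A(x(t))+\Big(1-\frac{\gamma}{t^s}\Big)A(x(t))+\e(t)x(t)=0,\qquad \e(t)=\frac{c}{t^{2q+s}},
\end{equation}
where $t\ge t_0>0$. Our standing assumptions on the parameters are
\[
0<q<1,\qquad \alpha,\beta,c,s>0,\qquad \gamma\ge0,\qquad\text{and}\quad \gamma>0\ \text{ if }\ \alpha\beta=1 .
\]

Let $x_t$ be the zero of $A+\e(t)\operatorname{Id}$. Under the conditions
\begin{equation}\label{CLcond}
\alpha>1,\qquad\gamma>0,\qquad q+s<1,\qquad c<\frac{8\alpha(\alpha-1)\gamma}{\alpha^2\beta^2+8(\alpha-1)\beta},
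\end{equation}
the main theorem of \cite{CL} states that $\|x(t)-x_t\|=\mathcal O(t^{q+s-1}+t^{-s/2})$, so that $x(t)\to x^*$, and that
\begin{equation}\label{CLrates}
\|\dot x(t)\|=\mathcal O(t^{s-1}+t^{-q-s/2}),\qquad \|A(x(t))\|=\mathcal O(t^{s-1-q}+t^{-2q-s/2}).
\end{equation}
With the best $s$, these two bounds are $\mathcal O(t^{-(1+2q)/3})$ and $\mathcal O(t^{-(1+5q)/3})$.

We first compare them with what is known without regularization. The Fast OGDA system of Bo\c t, Csetnek and Nguyen \cite{BCN} has damping $\alpha/t$. With the correction coefficient $\beta t^q$ it gives $\|\dot x(t)\|=o(t^{-1})$ and $\|A(x(t))\|=o(t^{-1-q})$, together with weak convergence. Slow damping was treated by Bo\c t, Hulett and Nguyen \cite{BHN}. For \eqref{DS} with $c=\gamma=0$ and $\alpha\beta>2$ they obtain the rates $o(t^{-q})$ and $o(t^{-2q})$ along bounded trajectories.

Among regularized systems, the first order flow $\dot x+Ax+\e(t)x\ni0$ was studied in \cite{CPS,SPR,BN}. For $\e(t)=c/t$ its residual is $\mathcal O(t^{-\min\{1,c\}})$. Bo\c t and Nguyen \cite{BN} transfer their results to a special second order system with damping $\alpha/t$. The slowly damped system in \cite{BCL} uses the Yosida approximation of $A$ in place of $A$.

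Two recent papers are closer to ours. Li and Xiao \cite{LX} treat the analogue of \eqref{DS} with $q=1$, $\gamma=0$ and $\e(t)=c/t^2$, for saddle operators that are locally Lipschitz. For $1/(\alpha-1)<\beta<1/2$ and every $c>0$ they prove strong convergence, velocity $o(t^{-1})$ and the sharp residual bound $\mathcal O(t^{-2})$. Zhang, Zhou and Zhang \cite{ZZZ} add a logarithmically weakened anchor to Fast OGDA with a constant correction coefficient. For Lipschitz operators they obtain strong convergence with velocity and residual $o(t^{-1})$. Both papers need the damping $\alpha/t$. For $q<1$ the damping and the regularization act on different time scales, and we know of no improvement of \eqref{CLrates}.

To describe our rates on the line $q+s=1$, put
\begin{equation}\label{nu}
\kappa=\frac{c}{\alpha(1+q)},\qquad
\nu=\begin{cases}
\min\big\{1,\ \frac{1+q}2+\frac{1-q}2\,\kappa\big\}&\text{if }\alpha\beta>1,\\[1mm]
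\min\big\{1,\ q+(1-q)\kappa,\ \alpha\gamma\big\}&\text{if }\alpha\beta=1 .
\end{cases}
\end{equation}
We prove the following.
\begin{itemize}
\item The system is well posed for every maximally monotone $A$. Convergence to $x^*$ is guaranteed if and only if $\alpha\beta\ge1$ and $q+s\le1$ (Theorems \ref{main} and \ref{sharp}). No upper bound on $c$ is needed. The condition $\alpha\beta\ge1$ also corrects the statement in \cite{CL}; see Remark \ref{correction}.
\item For $q+s<1$ the velocity is $\mathcal O(t^{-1})$ and the residual is $-\e(t)(x^*+o(1))$. Both exponents are strictly better than those in \eqref{CLrates}, for every $q$ and $s$. In the bound for $\|x(t)-x_t\|$, the term $t^{-s/2}$ becomes $\gamma t^{-s}$. All three estimates are optimal.
\item For $q+s=1$ the exact worst-case exponents of the velocity and of the residual are $\nu$ and $q+\nu$. If $\alpha\beta>1$, they exceed the best exponents of \cite{CL} for every $c>0$, and they equal those of Fast OGDA exactly when $c\ge\alpha(1+q)$. No such threshold appears in \cite{LX}.
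\item Section \ref{sec:appl} gives exact asymptotics for linearly constrained convex minimization, with no smoothness assumption on the objective (Theorem \ref{appl}).
\end{itemize}

Several tools come from earlier work. First order reformulations of Hessian damping go back to \cite{AABR}, and Newton-like dynamics for set valued operators to \cite{AS}. Reformulations and quadratic energies close to ours are used in \cite{LX,ZZZ} for the damping $\alpha/t$. Estimating the velocity by differentiating the equation, with the Tikhonov term treated as a derivative of $\|x\|^2$, is done in \cite{BN,LX}. The main new step is a bound on long increments of the trajectory. We interpolate it against the dissipation of the velocity, in the spirit of Nash's argument for parabolic equations \cite{Nash}.

\section{Convergence analysis}

A \emph{solution} of \eqref{DS} is a pair $(x,\xi)$ on $[t_0,+\infty)$ with the following properties. The curve $x$ is locally Lipschitz, $\xi(t)\in Ax(t)$ almost everywhere, $P=\dot x+\beta t^q\xi$ agrees almost everywhere with a locally absolutely continuous function, and
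\begin{equation}\label{weak}
\boxed{\ \dot P+\frac{\alpha}{t^q}\dot x+\Big(1-\frac{\gamma}{t^s}-q\beta t^{q-1}\Big)\xi+\e(t)x=0\quad\text{almost everywhere.}\ }
\end{equation}
Every strong global solution in the sense of \cite{CL} is a solution, with $\xi=A(x)$. Statements about $\dot x$ and the residual $\xi$ are understood outside a null set of times. If $A$ is single valued and continuous, then $\dot x$ and $\xi$ are continuous and no exceptional set is needed.

For $\lambda>0$ let $z_\lambda$ be the zero of $A+\lambda\operatorname{Id}$, so that $x_t=z_{\e(t)}$. It is classical that $\|z_\lambda\|\le\|x^*\|$ and that $z_\lambda\to x^*$ strongly as $\lambda\downarrow0$ \cite[Chapter 23]{BC}. Monotonicity gives $\ip{\lambda z_\lambda-\mu z_\mu}{z_\lambda-z_\mu}\le0$, that is,
\begin{equation}\label{path}
(\lambda+\mu)\|z_\lambda-z_\mu\|^2\le(\lambda-\mu)\big(\|z_\mu\|^2-\|z_\lambda\|^2\big),
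\quad\text{whence}\quad
\|z_\lambda-z_\mu\|\le\frac{2|\lambda-\mu|}{\lambda+\mu}\|x^*\| .
\end{equation}

The letters $C$ and $a$ denote positive constants that may change from line to line, and $f\asymp g$ means $ag\le f\le Cg$. We shall use an elementary estimate. If $\varphi>0$ is continuous on $[\tau_1,+\infty)$, where $\tau_1>0$, and $\liminf_{\tau\to+\infty}\tau\varphi(\tau)>\max\{j,0\}$ for a real number $j$, then
\begin{equation}\label{comp}
e^{-\int_{\tau_1}^\tau\varphi}+\int_{\tau_1}^\tau e^{-\int_u^\tau\varphi}\,\varphi(u)u^{-j}\dd u\le C\tau^{-j}.
\end{equation}
Indeed, for large $u$ the derivative of $u^{-j}e^{\int_{\tau_1}^u\varphi}$ is at least $a\varphi(u)u^{-j}e^{\int_{\tau_1}^u\varphi}$.

\begin{theorem}\label{main}
For every $x_0\in\operatorname{dom}A$ and $P_0\in\Hi$, the system \eqref{DS} has exactly one solution with $x(t_0)=x_0$ and $P(t_0)=P_0$. Suppose that $\alpha\beta\ge1$ and $q+s\le1$. Then $x(t)\to x^*$ strongly, and the following hold as $t\to+\infty$, with $\nu$ given by \eqref{nu}.
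\begin{itemize}
\item[(i)] If $q+s<1$, then
\[
\|x(t)-x_t\|=\mathcal O(t^{q+s-1}+\gamma t^{-s}),\qquad\|\dot x(t)\|=\mathcal O(t^{-1}),\qquad t^{2q+s}\xi(t)\to-cx^* .
\]
\item[(ii)] If $q+s=1$ and $\alpha\beta>1$, then
\[
\|\dot x(t)\|=o(t^{-\nu}),\qquad\|\xi(t)+ct^{-1-q}x^*\|=o(t^{-q-\nu}).
\]
In particular, for $c\ge\alpha(1+q)$ we have $t\dot x(t)\to0$ and $t^{1+q}\xi(t)\to-cx^*$.
\item[(iii)] If $q+s=1$ and $\alpha\beta=1$, then $\|\dot x(t)\|=\mathcal O(t^{-\nu'})$ and $\|\xi(t)\|=\mathcal O(t^{-q-\nu'})$ for every $\nu'<\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: a first order system.}
We use the time $\tau=\beta t^{1+q}/(1+q)$ and denote $\tau$-derivatives by a prime, so that $\dot x=\beta t^qx'$. Put
\[
\rho=\frac{2q}{1+q},\qquad
m=\frac{1-\gamma t^{-s}}{\beta^2t^{2q}},\qquad
k=\frac{\alpha\beta-1+\gamma t^{-s}+q\beta t^{q-1}}{\beta^2t^{2q}},\qquad
\tilde\e=\frac{\e}{\beta^2t^{2q}} .
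\]
For $\tilde P=P/(\beta t^q)=x'+\xi$, equation \eqref{weak} reads $\tilde P'+m\tilde P+kx'+\tilde\e x=0$. With $U=\tilde P+kx$ it is equivalent to
\begin{equation}\label{xU}
x'+\xi=U-kx,\qquad U'=-mU+(mk+k'-\tilde\e)x .
\end{equation}
This has the form $Z'+\mathcal AZ\ni L(\tau)Z$, where $Z=(x,U)$, the operator $\mathcal A=A\times0$ is maximally monotone, and $L$ is a smooth family of bounded linear operators.

We recall three facts about $Z'+\mathcal AZ\ni f$ on a compact interval, with initial value $Z_0\in\operatorname{dom}\mathcal A$ \cite[Section III.2]{Brezis}. For $f\in L^1$ there is a unique weak solution. The distance between two weak solutions is at most their initial distance plus the $L^1$ distance of the right-hand sides up to that time. A Lipschitz weak solution satisfies the inclusion almost everywhere.

By the first two facts, Picard iteration gives a unique continuous $Z$ that is a weak solution for $f=LZ$. Comparison with the constant $Z_0$ gives $\|Z(\tau_0+h)-Z_0\|\le Ch$, where $\tau_0$ is the initial time. Comparison of $Z$ with $Z(\cdot+h)$ and Gronwall's lemma then show that $Z$ is locally Lipschitz. This proves existence and uniqueness.

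From now on $q+s\le1$. We work on $[\tau_1,+\infty)$, where $\tau_1\ge1$ is large and depends only on the parameters. Define
\[
y=\frac Uk,\qquad r=x-y,\qquad n=m+\frac{k'}k,\qquad d=\frac{\tilde\e}{k},\qquad \delta=\frac{kd}{n},\qquad g=1-\frac dn,\qquad w=\frac{k}{n+d}.
\]
Then \eqref{xU} becomes
\begin{equation}\label{xy}
x'+\xi+kr=0,\qquad y'=nr-d\,x=n(gx-y).
\end{equation}
Writing $X=x'$ and $Y=y'$, we get
\begin{equation}\label{res}
\xi+\delta x=-X-\frac knY .
\end{equation}

We need the size of the coefficients. Let $\eta=\min\{s,1-q-s\}/(1+q)$ if $q+s<1$, and $\eta=1-\rho=s/(1+q)$ if $q+s=1$. Call $f$ \emph{regular} if $f=f_0\tau^{-j}(1+\varphi)$ with $f_0\ne0$, $j\in\R$ and $\varphi^{(i)}=\mathcal O(\tau^{-i-\eta})$ for all $i\ge0$. Then $f'/f=-j/\tau+\mathcal O(\tau^{-1-\eta})$. Products and quotients of regular functions are regular. The definitions show in turn that $k$, $n$, $d$, $\delta$, $n+d$ and $w$ are regular, and that
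\begin{equation}\label{delta}
n\asymp\tau^{-\rho},\qquad\frac{\e}{\delta}=\beta^2t^{2q}n=1-\gamma t^{-s}+\mathcal O(t^{q-1}),\qquad\frac kn\to\alpha\beta-1 .
\end{equation}
If $\alpha\beta\ne1$, then $|d/n|\asymp t^{-s}$. If $\alpha\beta=1$, then $k\asymp\e$ and $d/n=\delta/k$ has a positive limit. In both cases $g$ is bounded and $|g'|\le C\tau^{-1-\eta}$.

For the rest of the proof $\alpha\beta\ge1$. Then $k,n,d,\delta,w$ are positive, and
\begin{equation}\label{sizes}
\frac1\tau\le C\delta,\qquad\delta\le Ck,\qquad w\asymp\frac kn\le C,\qquad wd\asymp\delta,\qquad w'\le C\tau^{-1-\eta}w .
\end{equation}
Since $k=w(n+d)$, all $u,v\in\Hi$ satisfy
\begin{equation}\label{Q}
k\ip{u-v}{u}-w\ip{n(u-v)-d\,u}{v}=wn\|u-v\|^2+wd\|u\|^2=:Q(u,v).
\end{equation}
By \eqref{sizes},
\begin{equation}\label{Qlow}
Q(u,v)\ge a\big(k\|u-v\|^2+\delta\|u\|^2+\delta\|v\|^2\big).
\end{equation}

\step{Step 2: strong convergence.}
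Let $\bar x=z_{\delta(\tau)}$, $\bar y=g\bar x$ and $\bar\xi=-\delta\bar x\in A\bar x$. Then $\bar\xi+k(\bar x-\bar y)=0$ and $n(\bar x-\bar y)-d\,\bar x=0$. By \eqref{path}, the curve $\bar x$ is locally Lipschitz and $2\delta\|\bar x'\|^2\le-\delta'(\|\bar x\|^2)'$ almost everywhere. As $0<-\delta'/\delta\le C/\tau$, we obtain
\begin{equation}\label{barx}
\|\bar x'\|\le\frac{C\|x^*\|}{\tau},\qquad\int_{\tau_1}^{\infty}\tau\|\bar x'\|^2\dd\tau\le C\|x^*\|^2 .
\end{equation}
Put $u=x-\bar x$, $v=y-\bar y$ and $E=\|u\|^2+w\|v\|^2$. From \eqref{xy}, \eqref{Q} and $\ip{\xi-\bar\xi}{u}\ge0$,
\[
\tfrac12E'\le-Q(u,v)+\tfrac12w'\|v\|^2-\ip{\bar x'}{u}-w\ip{\bar y'}{v}.
\]
By \eqref{sizes}, \eqref{Qlow} and Young's inequality,
\begin{equation}\label{E}
E'\le-Q(u,v)+\frac C\delta\big(\|\bar x'\|^2+\|x^*\|^2\tau^{-2-2\eta}\big).
\end{equation}
The last term is integrable, by \eqref{barx} and $1/\delta\le C\tau$. Hence $E$ has a limit, and
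\begin{equation}\label{Ebound}
E(\tau)+\int_{\tau_1}^\tau Q(u,v)\le E(\tau_1)+C\|x^*\|^2,
\end{equation}
with $C$ depending only on the parameters. Since $Q(u,v)\ge a\delta E$ and $\int^\infty\delta=+\infty$, the limit is $0$. Thus $x\to x^*$. The second equation in \eqref{xy} gives $\|y\|\le\|y(\tau_1)\|+\sup\|gx\|$, so $y$ is bounded too.

If $q+s<1$, then $\tau\delta\asymp t^{1-q-s}\to+\infty$, and \eqref{E} gives $E'\le-a\delta E+C\delta(\tau\delta)^{-2}$. By \eqref{comp}, $\|x-\bar x\|=\mathcal O(t^{q+s-1})$. By \eqref{path} and \eqref{delta}, $\|\bar x-x_t\|=\mathcal O(\gamma t^{-s}+t^{q-1})$. This proves the first estimate in (i).

\step{Step 3: the velocity, and the proof of (i).}
For $h>0$ write $f_+=f(\cdot+h)$ and $\Delta f=f_+-f$. Since $\ip{\Delta\xi}{\Delta x}\ge0$, we have $\frac12(\|\Delta x\|^2)'\le-\ip{\Delta(kr)}{\Delta x}$. Integrate between two points of differentiability of $x$, divide by $h^2$, and let $h\downarrow0$. Dominated convergence gives
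\begin{equation}\label{X}
\tfrac12(\|X\|^2)'\le-k\ip{X-Y}{X}-k'\ip{r}{X}
\end{equation}
in integrated form between any two such points. All differential inequalities involving $\|X\|^2$ are meant in this sense, which permits the use of positive $C^1$ integrating factors.

The function $Y$ is locally Lipschitz, with
\begin{equation}\label{Y}
Y'=n(X-Y)-d\,X+n'r-d'x .
\end{equation}
So $V=\|X\|^2+w\|Y\|^2$ satisfies, by \eqref{Q},
\[
\tfrac12V'\le-Q(X,Y)+\tfrac12w'\|Y\|^2-k'\ip rX+w\ip{n'r-d'x}{Y}.
\]
Because $nr=Y+d\,x$ and $x$ is bounded, the last two terms are at most $C\tau^{-1}(w\|Y\|+\delta)(\|X\|+\|Y\|)$. Using \eqref{Qlow} and Young's inequality, we get
\begin{equation}\label{V}
V'\le-Q(X,Y)+\frac C\tau V+\frac{C\delta}{\tau^2}.
\end{equation}
Moreover, by \eqref{res},
\begin{equation}\label{conv}
\|\dot x\|\le\beta t^q\sqrt V,\qquad\|\xi+\delta x\|\le C\sqrt V .
\end{equation}
If $q+s<1$, then \eqref{V} gives $V'\le-a\delta V+C\delta\tau^{-2}$ for large $\tau$. Hence $V=\mathcal O(\tau^{-2})$ by \eqref{comp}. As $\tau\e\to+\infty$, $\delta/\e\to1$ and $x\to x^*$, the rest of (i) follows from \eqref{conv}.

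In the remaining steps $q+s=1$. We put
\[
\ell=\frac{q+\nu}{1+q}\le1,\qquad K=\lim_{\tau\to+\infty}\tau\delta=\frac{c\beta}{1+q}=\alpha\beta\kappa .
\]

\step{Step 4: long increments when $\alpha\beta>1$.}
Let $\theta=\min\{1,\kappa\}$ and $D=\|\Delta x\|^2+w\|\Delta y\|^2$. We claim that there is a function $\Omega$, with $\Omega(h)\to0$ as $h\to+\infty$, such that
\begin{equation}\label{incr}
D(\tau)\le\Omega(h)\Big(\frac h\tau\Big)^{2\theta}\qquad\text{whenever }\tau_1\le h\le\tau .
\end{equation}
The constants in this step do not depend on $h$. In the present case
\[
k\asymp\tau^{-\rho},\qquad \frac1{k\tau^2}\asymp\tau^{-1-\eta},\qquad 1+w=\alpha\beta+\mathcal O(\tau^{-\eta}),\qquad|w'|\le C\tau^{-1-\eta},\qquad\tau wd\to K .
\]
Step 2 gives $y\to x^*$. Put
\[
\phi=\|x\|^2-\|x^*\|^2,\qquad\psi=k\|r\|^2+\tau^{-1-\eta},\qquad\Pi=\tau(\tau+h).
\]
Then $\phi\to0$. The function $\psi$ is integrable, by \eqref{Qlow}, \eqref{Ebound} and $k\|\bar x-\bar y\|^2=\mathcal O(\tau^{-1-\eta})$.

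Take increments in \eqref{xy}, and use monotonicity and \eqref{Q}:
\[
\tfrac12D'\le-Q(\Delta x,\Delta y)+\tfrac12w'\|\Delta y\|^2-\Delta k\ip{r_+}{\Delta x}+w\Delta n\ip{r_+}{\Delta y}-w\Delta d\ip{x_+}{\Delta y}.
\]
Since $\Delta x=\Delta y+\Delta r$ and $2\ip{x_+}{\Delta x}=\|\Delta x\|^2+\Delta\phi$, this is the same as
\begin{align*}
D'\le{}&-2wn\|\Delta r\|^2-w(d+d_+)\|\Delta x\|^2-w\,\Delta d\,\Delta\phi+w'\|\Delta y\|^2\\
&-2\Delta k\ip{r_+}{\Delta r}+2(w\Delta n-\Delta k)\ip{r_+}{\Delta y}+2w\Delta d\ip{x_+}{\Delta r}.
\end{align*}
For $h\le\tau$, regularity and the identity $\Delta k=w\Delta n+w\Delta d+(n+d)_+\Delta w$ give
\begin{gather*}
|\Delta k|\le \frac{Ckh}\tau,\qquad|\Delta d|+|w\Delta n-\Delta k|\le\frac{Ch}{\tau^2},\\
w(d+d_+)=(1+w)\kappa\frac{\Pi'}{\Pi}+\mathcal O(\tau^{-1-\eta}),\qquad-w\Delta d=\frac{Kh}{\Pi}+\mathcal O(h\tau^{-2-\eta}).
\end{gather*}
Also $\big|(1+w)\|\Delta x\|^2-D\big|\le C\|\Delta r\|\sqrt D$ and $|\Delta\phi|\le C\sqrt D$. Therefore
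\begin{align*}
D'\le{}&-2wn\|\Delta r\|^2-\kappa\frac{\Pi'}{\Pi}D+\frac{Kh}{\Pi}\Delta\phi+C\tau^{-1-\eta}D\\
&+C\|\Delta r\|\Big(\frac{\sqrt D}{\tau}+\frac h\tau k\|r_+\|+\frac h{\tau^2}\Big)+C\sqrt D\Big(\frac h{\tau^2}\|r_+\|+\frac h{\tau^{2+\eta}}\Big).
\end{align*}
We apply Young's inequality to the second line, using $wn\asymp k$ and $1/(k\tau^2)\asymp\tau^{-1-\eta}$. As $\theta\le\kappa$, the result is
\[
D'\le\Big(-\theta\frac{\Pi'}{\Pi}+C_1\tau^{-1-\eta}\Big)D+\frac{Kh}{\Pi}\Delta\phi+\frac{Ch^2}{\Pi}\psi_+
\]
for some constant $C_1>0$. The function $W=\Pi^{\theta-1}\exp(C_1\tau^{-\eta}/\eta)$ is positive and decreasing, and
\begin{equation}\label{PWD}
(\Pi WD)'\le KhW\Delta\phi+Ch^2W\psi_+ .
\end{equation}
By the second mean value theorem, for some $\tau_*\in[h,\tau]$,
\[
\int_h^\tau W\Delta\phi=W(h)\Big(\int_{\tau_*}^{\tau_*+h}\phi-\int_h^{2h}\phi\Big)\le2hW(h)\sup_{[h,+\infty)}|\phi| .
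\]
Now integrate \eqref{PWD} over $[h,\tau]$. Since $\Pi(h)=2h^2$, $W(h)\le Ch^{2\theta-2}$ and $\Pi W\ge\tau^{2\theta}$, we obtain \eqref{incr} with
\[
\Omega(h)=C\Big(\|x(2h)-x(h)\|^2+\|y(2h)-y(h)\|^2+\sup_{[h,+\infty)}|\phi|+\int_h^\infty\psi\Big).
\]

\step{Step 5: interpolation, and the proof of (ii).}
Let $T\ge\tau_1$ be such that $x$ is differentiable at $T$ and at $2T$. Since $\delta\asymp1/\tau$, inequality \eqref{V} gives
\begin{equation}\label{window}
V(v)+\int_u^vQ(X,Y)\le C\big(V(u)+(v-u)T^{-3}\big)
\end{equation}
for all points of differentiability $u\le v$ in $[T,3T]$. Put $S=V(T)+T^{-2}$. Taking $u=T$, we find
\[
V\le CS\ \text{ on }[T,3T],\qquad\int_T^{3T}\|X-Y\|^2\le CT^\rho S .
\]
By \eqref{Y}, $\|Y'\|\le n\|X-Y\|+C\tau^{-1}\sqrt V+C\tau^{-2}$. Hence $\int_T^{3T}\|Y'\|^2\le CT^{-\rho}S$.

Let $\tau_1\le h\le T$. The mean of $Y$ over $[\tau,\tau+h]$ is $\Delta y(\tau)/h$, so
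\[
\|Y(\tau)\|^2\le\frac{2\|\Delta y(\tau)\|^2}{h^2}+2h\int_\tau^{\tau+h}\|Y'\|^2 .
\]
Integrate this over $[T,2T]$, and use \eqref{incr} and $V\le C(\|Y\|^2+\|X-Y\|^2)$:
\begin{equation}\label{mean}
\frac1T\int_T^{2T}V\le C\,\Omega(h)h^{2\theta-2}T^{-2\theta}+C\big(h^2T^{-1-\rho}+T^{\rho-1}\big)S .
\end{equation}
Fix $\mu\in(0,1)$. Averaging \eqref{window} with $v=2T$ over $u\in[(2-\mu)T,2T]$ gives
\[
V(2T)\le\frac C{\mu T}\int_T^{2T}V+C\mu T^{-2}.
\]
For large $T$ we insert \eqref{mean} with $h=\mu T^{(1+\rho)/2}$. By \eqref{nu}, $\ell=\theta+(1-\theta)(1+\rho)/2$. Thus
\[
V(2T)\le C\big(\mu+\mu^{-1}T^{\rho-1}\big)S+C\mu^{2\theta-3}\Omega(h)T^{-2\ell},
\]
where $C$ depends on neither $\mu$ nor $T$.

Let $M_j$ be the essential supremum of $\tau^{2\ell}V$ on $[2^j,2^{j+1}]$. It is finite because $x$ and $y$ are locally Lipschitz. As $\ell\le1$ and $\Omega(h)\to0$, we have $M_{j+1}\le C\mu(M_j+1)$ for all $j$ beyond an index depending on $\mu$. When $C\mu\le\frac12$, this gives $\limsup_jM_j\le2C\mu$. Since $\mu$ is arbitrary, $V=o(\tau^{-2\ell})$.

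Statement (ii) now follows from \eqref{conv}, because $\tau^{-\ell}\asymp t^{-q-\nu}$ and $\delta x=ct^{-1-q}(x^*+o(1))$.

\step{Step 6: proof of (iii).}
For $\alpha\beta=1$ and $q+s=1$ we have
\[
k=\frac{\kappa_1}{\tau},\qquad\kappa_1:=\frac{\alpha\gamma+q}{1+q},\qquad g\to g_\infty:=1-\frac{\kappa}{\kappa_1},\qquad\ell=\min\{1,\ \rho+(1-\rho)\kappa,\ \kappa_1\}.
\]
Fix $0<\theta<\min\{1,\kappa,\kappa_1\}$. Note that
\[
\inf_{\mu>0}\frac{(1+\mu g_\infty)^2}{4\mu}=\max\{g_\infty,0\},\qquad\kappa_1\big(1-\max\{g_\infty,0\}\big)=\min\{\kappa,\kappa_1\}.
\]
So there is $\mu>0$ for which the quadratic form
\[
\kappa_1\big(\|u\|^2-(1+\mu g_\infty)\ip uv+\mu\|v\|^2\big)-\theta\|u\|^2
\]
is positive definite. This time put $D=\|\Delta x\|^2+\mu\frac kn\|\Delta y\|^2$. The ratio $k/n$ decreases to $0$, and $x,y$ are bounded. Taking increments in \eqref{xy}, we get for $h\le\tau$
\[
\tfrac12D'\le-k\big(\|\Delta x\|^2-(1+\mu g)\ip{\Delta x}{\Delta y}+\mu\|\Delta y\|^2\big)+\frac{Ch}{\tau^2}\big(\|\Delta x\|+\|\Delta y\|\big).
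\]
Hence there is $\tau_2$ such that $D'\le-2\theta D/\tau+Ch^2\tau^{-3}$ whenever $\tau_2\le h\le\tau$. As $\theta<1$, integration over $[h,\tau]$ gives $\|\Delta x(\tau)\|\le C(h/\tau)^\theta$. An increment of length $h<\tau_2$ is the difference of two increments of lengths $h+\tau_2$ and $\tau_2$. Using also $|g'|\le C/\tau$, we obtain for large $\tau$
\[
\|(gx)(\tau)-(gx)(u)\|\le C\Big(\frac{1+\tau-u}{\tau}\Big)^\theta,\qquad \frac\tau2\le u\le\tau .
\]
Variation of constants in $y'=n(gx-y)$ yields
\[
(gx-y)(\tau)=e^{-\int_{\tau/2}^\tau n}\big((gx)(\tau)-y(\tau/2)\big)+\int_{\tau/2}^\tau n(u)e^{-\int_u^\tau n}\big((gx)(\tau)-(gx)(u)\big)\dd u .
\]
Since $n\asymp\tau^{-\rho}$ on $[\tau/2,\tau]$, the right-hand side is $\mathcal O(\tau^{-(1-\rho)\theta})$. Thus $\|Y\|=\mathcal O(\tau^{-\rho-(1-\rho)\theta})$.

Let $0<\ell_1<\min\{\kappa_1,\rho+(1-\rho)\theta\}$. By \eqref{X} and Young's inequality,
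\[
(\|X\|^2)'\le-\frac{\kappa_1+\ell_1}{\tau}\|X\|^2+C\tau^{-1-2\ell_1}.
\]
So $\|X\|=\mathcal O(\tau^{-\ell_1})$ by \eqref{comp}, and $\|\xi\|=\mathcal O(\tau^{-\ell_1})$ by \eqref{res}. As $\theta$ increases to $\min\{1,\kappa,\kappa_1\}$, the upper bound imposed on $\ell_1$ tends to $\ell$. This proves (iii).
\end{proof}

\section{Optimality of the conditions and of the rates}

When $x^*\ne0$, the limits in Theorem \ref{main}(i), and in (ii) for $c\ge\alpha(1+q)$, give the exact size of the residual along every trajectory. The next theorem deals with the hypotheses and with the other estimates. Its operators are single valued and Lipschitz, so they belong to the setting of \cite{CL}. We identify $\R^2$ with $\Cx$.

\begin{theorem}\label{sharp}
The following statements hold.
\begin{itemize}
\item[(i)] If $q+s>1$, then for $A=0$ on $\R$ some trajectory does not converge to $x^*=0$.
\item[(ii)] If $q+s\le1$ and $\alpha\beta<1$, then for the rotation $Ax=ix$ on $\Cx$ some trajectory satisfies $|x(t)|\to+\infty$.
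\item[(iii)] If $q+s<1$ and $\alpha\beta\ge1$, there is a nondecreasing Lipschitz $A:\R\to\R$ with a zero such that every trajectory satisfies
\[
\limsup_{t\to+\infty}t|\dot x(t)|>0,\qquad\limsup_{t\to+\infty}\frac{|x(t)-x_t|}{t^{q+s-1}+\gamma t^{-s}}>0 .
\]
\item[(iv)] Let $q+s=1$ and $\alpha\beta\ge1$, and let $\chi$ be any positive function with $\chi(t)\to0$. There are a Hilbert space, a $1$-Lipschitz affine monotone operator $A$ on it with a zero, and a trajectory such that
\[
\limsup_{t\to+\infty}\frac{t^\nu\|\dot x(t)\|}{\chi(t)}=\limsup_{t\to+\infty}\frac{t^{q+\nu}\|A(x(t))\|}{\chi(t)}=+\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For a bounded affine operator, \eqref{DS} is a linear differential equation. We may therefore prescribe the data at a late time and solve backwards to $t_0$.

(i) Take $x(t_1)=1$ and $\dot x(t_1)=0$. As long as $x\ge0$, we have $x\le1$ and, by \eqref{comp},
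\[
0\le-\dot x(t)=\int_{t_1}^te^{-\int_u^t\alpha v^{-q}\dd v}\e(u)x(u)\dd u\le Ct^{-q-s},
\]
with $C$ independent of $t_1\ge t_0$. The bound is integrable. If $t_1$ is large, it follows that $x(t)\ge\frac12$ for all $t\ge t_1$.

(ii) We also allow $\alpha\beta=1$, for use in (iv). In \eqref{xy} with $\xi=ix$, put $\tilde x=x+iky$ and $\tilde y=y-ingx$. This change of variables tends to the identity, because $|k|\le Cn\to0$. Differentiating, and using $1/\tau\le Cn$, we get
\[
\tilde x'=-(i+k)\tilde x+\mathcal O(|k|n)(|\tilde x|+|\tilde y|),\qquad\tilde y'=-n\tilde y+\mathcal O(n^2)(|\tilde x|+|\tilde y|).
\]
At a late time at which $|\tilde x|=|\tilde y|\ne0$,
\[
(|\tilde x|^2-|\tilde y|^2)'=2\big(n-k+\mathcal O(n^2)\big)|\tilde x|^2>0,
\]
since $k/n\to\alpha\beta-1\le0$. So a solution that starts late enough in the cone $|\tilde y|<|\tilde x|$ stays there. It then satisfies
\begin{equation}\label{rot}
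|x'|\asymp|x|\asymp|\tilde x|,\qquad(\log|\tilde x|)'=-k\big(1+\mathcal O(n)\big).
\end{equation}
If $\alpha\beta<1$, then $-k\asymp\tau^{-\rho}$ with $\rho<1$, and $|x|\to+\infty$.

(iii) Let $p=2q+s$ and $I_j=[1-2\cdot4^{-j},1-4^{-j}]$ for $j\ge1$. Set $A=-4^{-j^2}$ on $I_j$. Extend $A$ affinely across the gaps, by a constant to the left of $I_1$, and by $A(x)=x-1$ for $x\ge1$. This function is nondecreasing and Lipschitz, and its only zero is $1$.

We have $x_t=4^{-j^2}t^p/c$ whenever this number lies in $I_j$. Let $J_j=[t_j,t_j+L_j]$ be the time interval in which $x_t$ crosses the middle half of $I_j$. Then
\[
t_j^p\asymp4^{j^2},\qquad L_j\sim\frac{4^{-j}t_j}{2p}.
\]
Every negative power of $t_j$ is $o(4^{-j})$. By Theorem \ref{main}(i), $|x(t)-x_t|=o(4^{-j})$ on $J_j$. So for large $j$ we have $x(t)\in I_j$ on $J_j$, and the mean of $\dot x$ over $J_j$ is $(1+o(1))p/t_j$. This proves the first claim.

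On $J_j$ the function $A(x(t))=-\e(t)x_t$ is constant, and \eqref{DS} reads
\[
ct^{-q-s}(x_t-x)=c\gamma t^{-q-2s}x_t+\alpha\dot x+t^q\ddot x .
\]
Integration by parts and $\dot x=\mathcal O(1/t)$ show that the mean of $t^q\ddot x$ over $J_j$ is $\mathcal O(4^jt_j^{q-2})=o(1/t_j)$. Taking means, we obtain the second claim:
\[
\max_{t\in J_j}|x(t)-x_t|\ge(1+o(1))\Big(\gamma t_j^{-s}+\frac{\alpha p}{c}\,t_j^{q+s-1}\Big).
\]

(iv) We keep the notation of the proof of Theorem \ref{main}. Suppose first that $\alpha\beta=1$ and $\ell=\kappa_1$. Then $kn$ is integrable, so \eqref{rot} gives $|x'|\asymp|Ax|\asymp\tau^{-\ell}$ for the rotation, and we are done.

Put $\sigma=(1+\rho)/2$ if $\alpha\beta>1$, and $\sigma=\rho$ if $\alpha\beta=1$. Then $0<\sigma<1$ and $k/n^2\asymp\tau^{2\sigma-1}$. Two cases remain: either $\ell=1$, or $\kappa<1$ and $\ell=\kappa+(1-\kappa)\sigma$.

For $0<\omega\le1$ consider $A_\omega x=i\omega(x-1)$ on $\Cx$, and the solution of \eqref{xy} with $x(\tau_1)=y(\tau_1)=0$. By \eqref{Ebound}, $x$ and $y$ are bounded uniformly in $\omega$. The constants below are independent of $\omega$ and $T$. We claim that for every large $T$ there is $\omega$ such that
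\begin{equation}\label{block}
\max_{[T/2,2T]}|x'|\ge aT^{-\ell},\qquad\text{and, if }\ell<1,\qquad|A_\omega x(T)|\ge aT^{-\ell}.
\end{equation}
The function $v=gx-y$ satisfies $v'+nv=gx'+g'x$, and \eqref{res} reads $A_\omega x+\delta x=-x'-kv$. Variation of constants on $[\tau/2,\tau]$ therefore gives
\begin{equation}\label{resvel}
|A_\omega x(\tau)+\delta(\tau)x(\tau)|\le C\max_{[\tau/2,\tau]}|x'|+C\tau^{-1-\eta}.
\end{equation}

\step{The case $\ell=1$.}
Take $\omega=1/T$. Here $\bar x=i\omega/(i\omega+\delta)$. As $T\to+\infty$, the values $\bar x(T)$ and $\bar x(2T)$ tend to the distinct numbers $i/(i+K)$ and $i/(i+K/2)$. Also $\delta|x-\bar x|\le|A_\omega x+\delta x|$. By \eqref{resvel},
\[
a\le|\bar x(2T)-\bar x(T)|\le CT\max_{[T/2,2T]}|x'|+CT^{-\eta},
\]
which proves \eqref{block}.

\step{The case $\ell<1$.}
Take $\omega=\mu T^{-\sigma}$, where $\mu>0$ will be fixed small. Until it is fixed, the constants do not depend on $\mu$, but $T$ is taken large in terms of $\mu$. Put
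\[
\zeta=x-1,\qquad N=n+gk\asymp n,\qquad\lambda=\frac nN,\qquad\hat\delta=\delta+\frac{kg'}{n},\qquad Z=\zeta-\frac kNv .
\]
We have $\zeta'=-(i\omega\zeta+\delta x)-kv$ and $v'=-Nv-g(i\omega\zeta+\delta x)+g'x$. Hence $Z'=-\lambda(i\omega\zeta+\hat\delta x)-(k/N)'v$, which we write as
\begin{equation}\label{Z}
Z'+\lambda(i\omega+\hat\delta)Z=-\lambda\hat\delta+f,\qquad|f|\le C\Big(\omega+\frac1\tau\Big)\frac kn|v|,\qquad Z(\tau_1)=-1 .
\end{equation}

Let $M=\max_{[\tau_1,T]}(\omega\tau)^\kappa|\zeta|$. On $[\tau_1,T]$ we have $|v'+Nv|\le C(M\omega^{1-\kappa}\tau^{-\kappa}+\tau^{-1})$, and $v(\tau_1)=0$. By \eqref{comp},
\[
(\omega\tau)^\kappa\frac kn|v|\le C\tau^{2\sigma-1}\big(M\omega+\omega^\kappa\tau^{\kappa-1}\big)\le C(M+1)\cdot
\begin{cases}(\omega/\tau)^{\eta_1}&\text{if }\tau\le1/\omega,\\ \omega\tau^{2\sigma-1}&\text{if }\tau\ge1/\omega,\end{cases}
\]
where $\eta_1=\min\{\kappa,1-\sigma\}$. Since $\omega^2T^{2\sigma}=\mu^2$ and $\omega\to0$, it follows for large $T$ that
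\begin{equation}\label{err}
\max_{[\tau_1,T]}(\omega\tau)^\kappa|\zeta-Z|+\int_{\tau_1}^T(\omega\tau)^\kappa|f|\dd\tau\le C\mu^2(M+1).
\end{equation}

The functions $\lambda$ and $\hat\delta$ are regular, with $\lambda\to1/(\alpha\beta)$ and $\lambda\hat\delta=\kappa/\tau+\mathcal O(\tau^{-1-\eta})$. Put
\[
\Lambda(\tau)=\int_{\tau_1}^\tau\lambda,\qquad G(\tau)=\exp\int_{\tau_1}^\tau\lambda\hat\delta,
\]
and define $F$ on $[0,+\infty)$ by $F(\Lambda(\tau))=\hat\delta(\tau)G(\tau)$. Then $G\sim G_0\tau^\kappa$ and $F(u)\sim F_0u^{\kappa-1}$ at infinity, with $G_0,F_0>0$. Because $\kappa<1$, the function $F$ is positive and decreasing if $\tau_1$ is large enough. Solving \eqref{Z} and using \eqref{err}, we get for large $T$ and $\tau\in[\tau_1,T]$
\begin{equation}\label{approx}
\omega^\kappa\big|G(\tau)e^{i\omega\Lambda(\tau)}\zeta(\tau)+I(\tau)\big|\le C\mu^2(M+1),\qquad I(\tau):=\int_0^{\Lambda(\tau)}F(u)e^{i\omega u}\dd u .
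\end{equation}
Here the contribution $\omega^\kappa$ of the initial value has been absorbed in the right-hand side.

Split the integral $I$ at $u=1/\omega$ and apply the second mean value theorem to the second part. This gives $\omega^\kappa|I|\le C$. By \eqref{approx}, $M\le C+C\mu^2(M+1)$, so $M\le C$ for small $\mu$.

For large $T$ we have $\Lambda(T)\ge2\pi/\omega$, and the second mean value theorem shows that $\int_{2\pi/\omega}^{\Lambda(T)}F(u)\sin(\omega u)\dd u\ge0$. Hence, by dominated convergence,
\[
\omega^\kappa\operatorname{Im}I(T)\ge\omega^\kappa\int_0^{2\pi/\omega}F(u)\sin(\omega u)\dd u\longrightarrow F_0\int_0^{2\pi}u^{\kappa-1}\sin u\dd u>0 .
\]
Now fix $\mu$ so small that \eqref{approx} yields $(\omega T)^\kappa|\zeta(T)|\ge a$ for all large $T$. Then
\[
|A_\omega x(T)|\ge a\,\omega^{1-\kappa}T^{-\kappa}=a\mu^{1-\kappa}T^{-\ell}.
\]
Since $\ell<1$ and $|\delta x|\le C/\tau$, the bound for $x'$ in \eqref{block} follows from \eqref{resvel}.

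\step{Conclusion.}
Choose large times $T_j\to+\infty$ such that $\chi(t)\le4^{-j}$ whenever $\tau\ge T_j/2$, and let $\omega_j$ be given by \eqref{block} for $T=T_j$. On the space of square summable complex sequences, regarded as a real Hilbert space, define
\[
(Ax)_j=i\omega_j(x_j-2^{-j}).
\]
This operator is affine, monotone and $1$-Lipschitz, with $x^*=(2^{-j})_{j\ge1}$. The $j$-th component of the solution with zero data at $\tau_1$ is $2^{-j}$ times the solution for $A_{\omega_j}$. So \eqref{block} proves the claim on the velocity, and also the claim on the residual when $\ell<1$.

Finally let $\ell=1$. The right-hand side of \eqref{res} has a bounded primitive, because $x$ and $y$ are bounded and $k/n$ has bounded variation. On the other hand, $\int_{\tau_1}^\tau\delta x=(Kx^*+o(1))\log\tau$ and $x^*\ne0$. Thus $\|A(x)\|$ is not $o(1/\tau)$, which proves the claim on the residual in this case too.
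\end{proof}

\begin{remark}\label{correction}
The parameters $\alpha=2$, $\beta=q=s=\frac14$ and $\gamma=c=1$ satisfy \eqref{CLcond}, but $\alpha\beta<1$. By Theorem \ref{sharp}(ii), Theorem 1 of \cite{CL}, as stated in the version of November 2024, fails for them. In its proof, the factor $\beta$ in the leading term of $R_3$ is lost when the discriminant $R_2^2-4R_1R_3$ is formed. With this factor restored, the requirement $\alpha>1$ at that step becomes $\alpha\beta>1$. Theorem \ref{main} covers all the parameters in \eqref{CLcond} for which the conclusion of \cite{CL} is true.
\end{remark}

\section{Application to linearly constrained convex problems}\label{sec:appl}

Let $f:\Hi\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $B$ be a bounded linear operator from $\Hi$ to a real Hilbert space $\mathcal G$, and let $b\in\mathcal G$. The primal-dual solutions of
\[
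\min f(x)\quad\text{subject to}\quad Bx=b
\]
are the zeros of the maximally monotone operator
\[
A(x,\lambda)=\big(\partial f(x)+B^*\lambda\big)\times\{b-Bx\}
\]
on $\Hi\times\mathcal G$. We assume that a zero exists and write $(x^*,\lambda^*)$ for the one of minimal norm. For $f$ of class $C^2$, the system \eqref{DS} with this operator is the primal-dual system of \cite[Section 3]{CL}.

\begin{theorem}\label{appl}
Suppose either that $\alpha\beta\ge1$ and $q+s<1$, or that $\alpha\beta>1$, $q+s=1$ and $c\ge\alpha(1+q)$. Then every trajectory $(x(t),\lambda(t))$ of \eqref{DS} for this operator satisfies, as $t\to+\infty$:
\begin{itemize}
\item[(i)] $(x(t),\lambda(t))\to(x^*,\lambda^*)$ strongly;
\item[(ii)] $\|\dot x(t)\|+\|\dot\lambda(t)\|$ is $\mathcal O(t^{-1})$ in the first case and $o(t^{-1})$ in the second;
\item[(iii)] $t^{2q+s}(Bx(t)-b)\to c\lambda^*$;
\item[(iv)] $t^{2q+s}\big(f(x(t))-f(x^*)\big)\to-c\|\lambda^*\|^2$.
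\end{itemize}
\end{theorem}

\begin{proof}
Write $\xi=(\xi_1,\xi_2)$, where $\xi_1-B^*\lambda\in\partial f(x)$ and $\xi_2=b-Bx$. Theorem \ref{main} gives (i), (ii) and $\xi/\e\to-(x^*,\lambda^*)$. The second component of this limit is (iii), with no exceptional times because $Bx$ is continuous.

The subgradient inequalities at $x^*$ and at $x=x(t)$ give
\[
0\le f(x)-f(x^*)+\ip{\lambda^*}{Bx-b}\le\ip{\xi_1}{x-x^*}+\ip{\xi_2}{\lambda-\lambda^*}=o(\e(t)).
\]
The first inequality holds for every $t$. The bound $o(\e(t))$ for the middle expression extends from almost every $t$ to every $t$ by lower semicontinuity. Together with (iii), this proves (iv).
\end{proof}

\begin{remark}
With $s=1-q$, $\alpha\beta>1$ and $c\ge\alpha(1+q)$, the feasibility error and the objective error are $\mathcal O(t^{-1-q})$, and this order is exact whenever $\lambda^*\ne0$. For the same $q$, the best bound in \cite[Theorem 2]{CL} is $\mathcal O(t^{-(1+5q)/3})$. For example, at $q=\frac12$ these two errors improve from $\mathcal O(t^{-7/6})$ to $\mathcal O(t^{-3/2})$, and the velocity improves from $\mathcal O(t^{-2/3})$ to $o(t^{-1})$.
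\end{remark}

\end{document}
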